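\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof:}}{$\blacksquare$\vskip\belowdisplayskip}
\newenvironment{proofof}[1]{\noindent\textbf{Proof of #1:}}{$\blacksquare$\vskip\belowdisplayskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\df}{\mathsf{D}}

\begin{document}

\title{On the inference of large phylogenies from pairwise distances:\\
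When are sequences too long?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance-based methods infer a phylogeny on $n$ species from pairwise
comparisons of sequences of length $k$. Below the Kesten-Stigum (KS) branch
length $\ln\sqrt2$ they can succeed with $k=O(\log n)$, as do the best methods
that read the whole alignment [Roch'10]. On large alphabets, logarithmic
sequences remain sufficient up to branch length $\ln 2$ [Mossel-Roch-Sly'11],
but the algorithm uses a highly nonlinear function of the alignment.

We determine what pairwise comparisons achieve beyond the KS bound. The answer
is not monotone in $k$. Consider any reversible model on homogeneous trees with
branch length $g>\ln\sqrt2$ at which ancestral reconstruction is solvable, and
let $\gamma=4g/\ln2-2$. Distance-based reconstruction is possible for
$C\log n\le k\le cn$, information-theoretically impossible for
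$n^{1+\delta}\le k\ll n^\gamma$, and possible again for $k\gg n^\gamma$.
All three regimes occur for symmetric models on large alphabets when
$\frac34\ln2<g<\ln2$. The first regime is due to the fact that, on any tree,
the pairwise comparisons of short sequences determine the entire alignment.
The second rests on a smoothness estimate for the law of a discrete Gram
matrix, which holds far below the range of Gaussian approximation. It also
shows that resolving a short deep branch from distances can take $n^{\gamma-o(1)}$
times as many sites as resolving it from the alignment.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
The input to a phylogenetic analysis is an \emph{alignment}: one sequence of
length $k$ for each of $n$ species. Its sites are modeled as independent runs
of a Markov chain down an unknown tree. \emph{Distance-based} methods first
reduce the alignment to a table of pairwise comparisons, and then build the
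tree from that table. They are fast and widely used, and it is an old question
how much is lost in the reduction~\cite{SHP88,Fel04}. One way to make the
question precise is to compare the sequence lengths at which the tree can be
recovered from the two kinds of data.

\paragraph{Reconstruction thresholds.}
Normalize the rate matrix to have spectral gap $1$. With branch lengths
bounded above and below, polynomially many sites always
suffice~\cite{ESSW99}. Below the \emph{Kesten-Stigum (KS) bound} $\ln\sqrt2$,
ancestral states can be estimated by linear functions of the leaves, and this
leads to algorithms that use $O(\log n)$ sites~\cite{Mos04,DMR11,RS17}, which
is optimal.

Nonlinear ancestral estimators can do better. For the symmetric model on $q$
states they work somewhat beyond $\ln\sqrt2$ once $q\ge5$~\cite{Sly11}, and at
any given length below $\ln2$ once $q$ is large~\cite{Mos01}. Mossel, Roch and
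Sly~\cite{MRS11} carried the latter gain over to phylogenies: for large $q$,
homogeneous trees with branch lengths up to any $g<\ln2$ can be recovered from
$O(\log n)$ sites.

\paragraph{Distance methods.}
Roch~\cite{Roc08,Roc10} proved that in the KS phase, for discretized branch
lengths, distance-based methods also succeed with $O(\log n)$ sites. The
reason is that the product of two linear ancestral estimators is a linear
combination of pairwise comparisons. That argument has no counterpart for the
estimator of~\cite{MRS11}, which looks for a large monochromatic set of leaves.
Moreover, simple statistics of a single site are known to lose the root beyond
the KS bound. This is true of the census~\cite{MP03}, of very noisy
observations~\cite{JM04}, and of low-degree polynomials~\cite{HM24}. The window
opened in~\cite{MRS11} is therefore the natural place to look for a gap
between distances and alignments:
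\begin{itemize}
\item Beyond the KS bound, do pairwise comparisons still carry the information
needed to reconstruct the tree?
\end{itemize}
The negative results for distance methods that we know of concern a particular
algorithm~\cite{LC06}, a model in which distances are accessed through an
inexact oracle~\cite{KZZ03}, or non-identifiability under unknown rate
variation across sites~\cite{Ste09}. They do not bound the information in the
exact table under a fixed reversible model.

\paragraph{Our contributions.}
The answer to the question depends on whether there are more sites than
species.
\begin{itemize}
\item If $k\le cn$, nothing is lost. On any tree, the pairwise comparisons
determine the alignment with high probability, up to the order of the sites.
In particular we get a polynomial-time distance-based algorithm that uses
$O(\log n)$ sites beyond the KS bound.
\item If $k\ge n^{1+\delta}$, no function of the table resolves the top of a
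homogeneous tree at a shorter length than linear estimators do. At branch
length $g$ that length is of order $n^\gamma$, where $\gamma=4g/\ln2-2$.
\item Consequently, \emph{adding sites can destroy the signal}. Take $g=0.6$ and
$q$ large. The tree can be recovered from the table when $k=C\log n$ and when
$k=n^{1.47}$. For $n^{1.01}\le k\le n^{1.46}$, every method that sees only the
table fails with probability tending to one.
\item If the central branch is short, the loss cannot be avoided by discarding
sites. This gives a polynomial separation between the sequence-length
requirements of distance-based methods and of general methods.
\end{itemize}

The lower bound is the main technical result. The table has about $n^2$
entries and, in the example above, is a sum of fewer than $n^2$ independent
terms. Gaussian approximation is not available: for $n\times n$ Gram matrices
it sets in only around $k=n^3$~\cite{BG18}. We show instead that the law of
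the table is smooth enough that any bounded function of it depends on a single
site almost like a polynomial of bounded degree. We then follow the discrete
derivatives of this dependence up the tree.

\paragraph{Organization.}
Section~\ref{sec:def} sets up the model and states the theorems. The positive
results are proved in Section~\ref{sec:upper} and the negative ones in
Section~\ref{sec:lower}.

\section{Definitions and Results}\label{sec:def}

\subsection{Basic Definitions}

\noindent\textbf{Phylogenies and sequences.}
A \emph{phylogeny} is a rooted binary tree with leaves labeled by $[n]$ and
positive edge lengths. The length of the path between $u$ and $v$ is
$\tau(u,v)$. To \emph{reconstruct} a phylogeny is to output its unrooted
leaf-labeled topology.

\begin{definition}[GTR Model]
Let $q\ge2$. A \emph{GTR matrix} is a $q\times q$ rate matrix $Q$ with positive
off-diagonal entries, reversible with respect to a distribution $\pi$, whose
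second largest eigenvalue is $-1$. A \emph{site} is generated by drawing the
root state from $\pi$ and applying $e^{\tau Q}$ along each edge of length
$\tau$. We write $\sigma_v$ for the state at $v$ and $x\in[q]^n$ for the states
at the leaves. The \emph{alignment} consists of $k$ independent copies
$x^1,\dots,x^k$ of $x$. The \emph{symmetric model} is the case $Q_{cc'}=1/q$
for $c\ne c'$.
\end{definition}

\begin{definition}[Homogeneous Phylogenies]
A phylogeny is \emph{homogeneous} if its tree is the complete binary tree with
$n=2^h$ leaves. We write $L_t$ for the set of vertices at height $t$, so that
$L_0=[n]$. For $0<f\le g$, let $\HH_n(g,f)$ be the set of homogeneous
phylogenies in which the two edges at the root have length $f$ and all other
edges have length $g$. Let $\HH_n(g)=\HH_n(g,g)$.
\end{definition}
We say that \emph{ancestral reconstruction is solvable at $(Q,g)$} if, on the
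trees of $\HH_n(g)$, the quantity
$\sum_c\var(\prob[\sigma_{\mathrm{root}}=c\,|\,x])$ is bounded away from $0$
uniformly in $n$. For $g>\ln\sqrt2$ we use the notation
\begin{equation}\label{eq:params}
M=e^{gQ},\qquad \lambda=e^{-g},\qquad \omega=\sqrt2\,\lambda<1,\qquad
\gamma=\frac{4g}{\ln2}-2 .
\end{equation}
Note that $\omega^{4h}=n^{-\gamma}$.

\medskip
\noindent\textbf{Distance-based methods.}
We use the broad definition of~\cite{Roc08,Roc10}. It covers Hamming, log-det
and pairwise maximum likelihood distances.
\begin{definition}[Pair Counts]
The \emph{pair counts} of an alignment are the numbers
\[
N_{ab}(c,c')=\#\{i\le k:\ x^i_a=c,\ x^i_b=c'\},\qquad a,b\in[n],\ c,c'\in[q].
\]
A method is \emph{distance-based} if it uses the alignment only through its
pair counts. It may be randomized and, unless stated otherwise, its running
time is unrestricted.
\end{definition}

\subsection{Our Results}

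\noindent\textbf{Positive result.}
For short sequences, the reduction to pair counts can be undone.

\begin{theorem}[Pair Counts Determine the Alignment]\label{thm:decode}
For every $q\ge2$ and $c_0>0$ there is $c>0$ such that the following holds for
large $n$. Consider a GTR model on any phylogeny with $n$ leaves, such that
all transition probabilities on the edges adjacent to leaves are at least
$c_0$. If $k\le cn$ then, with probability at least $1-e^{-cn}$:
\begin{enumerate}
\item[(a)] the Hamming distances determine the $k$ partitions of $[n]$ induced
by the sites, up to their order;
\item[(b)] the pair counts determine the alignment, up to the order of the sites.
\end{enumerate}
The decoder needs no knowledge of the phylogeny or of $Q$. If $k\le c\sqrt n$,
decoding can be done in polynomial time.
\end{theorem}

\begin{corollary}[Distance Methods beyond the KS Bound]\label{cor:potts}
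Let $0<f<g<\ln2$ and let $q$ be large enough. Under the symmetric model,
homogeneous phylogenies with arbitrary edge lengths in $(f,g)$ can be
reconstructed in polynomial time, with probability $1-o(1)$, from the Hamming
distances between sequences of length $O(\log n)$.
\end{corollary}

\noindent\textbf{Negative result.}
Once the sequences are slightly longer than $n$, the KS bound reappears.

\begin{theorem}[Lower Bound for All Distance Methods]\label{thm:lower}
Let $Q$ be any GTR matrix, $g>\ln\sqrt2$ and $\delta>0$. Let the phylogeny be
uniform in $\HH_n(g)$. If $k\ge n^{1+\delta}$ and $k=o(n^\gamma)$, then every
distance-based method reconstructs it with probability $o(1)$, even if $Q$ and
$g$ are known.
\end{theorem}

\noindent\textbf{Phase diagram.}
Both ends of this range have the right exponent.

\begin{theorem}[Three Regimes]\label{thm:phase}
Let $Q$ and $g>\ln\sqrt2$ be known, and suppose that ancestral reconstruction
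is solvable at $(Q,g)$. There are $C,c>0$ such that, for every $\delta>0$, the
best success probability of a distance-based method on a uniform phylogeny in
$\HH_n(g)$ tends to
\[
\begin{cases}
1 & \text{if } C\log n\le k\le cn,\\
0 & \text{if } k\ge n^{1+\delta}\text{ and }k/n^\gamma\to0,\\
1 & \text{if } k/n^\gamma\to\infty .
\end{cases}
\]
From the alignment, reconstruction succeeds with probability $1-o(1)$ for all
$k\ge C\log n$.
\end{theorem}
The middle regime is present when $\gamma>1$, that is, when $g>\frac34\ln2$.
By~\cite{Mos01}, the hypothesis of the theorem holds for the symmetric model at
any $g<\ln2$ if $q$ is large. As $g$ approaches $\ln2$, the exponents of the
middle regime fill the interval $(1,2)$.

In the setting of Theorem~\ref{thm:phase}, someone who holds the alignment can
escape the middle regime by discarding sites before computing distances. With
a short central branch this is no longer possible.

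\begin{theorem}[Polynomial Separation]\label{thm:sep}
Let $Q$ and $g$ be as in Theorem~\ref{thm:phase}, let $\delta>0$, and let
$n^{-1/\delta}\le f\le n^{-1/2-\delta}$. A uniform phylogeny in $\HH_n(g,f)$ can
be reconstructed from the alignment with probability $1-o(1)$ if
$k\ge Cf^{-2}\log n$. For every $k=o(f^{-2}n^\gamma)$, a distance-based method
succeeds with probability at most $1/3+o(1)$.
\end{theorem}
By~\cite{Sly11}, this applies to the symmetric model for every $q\ge5$, with
$g$ slightly above $\ln\sqrt2$.

\begin{remark}[Scope]
The decoder of Theorem~\ref{thm:decode} uses the exact integer table, and we
make no claim that it tolerates errors. We do not know whether decoding is
possible in polynomial time for $\sqrt n\ll k\ll n$. We also do not locate the
first transition more precisely than between $cn$ and $n^{1+\delta}$.
\end{remark}

\section{Upper Bounds}\label{sec:upper}

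\subsection{Decoding the Alignment}

The proof uses only the column space of the table. The counting step adapts
Odlyzko's argument on spans of random sign vectors~\cite{Odl88}. The use of
entrywise products to factor a matrix with binary components appears
in~\cite{CG20,KT21}.

Condition on the states of all non-leaf vertices at all sites. The sequences
$y_a=(x^1_a,\dots,x^k_a)$, $a\in[n]$, are then independent. Their coordinates
are independent too, and take each value with probability at least $c_0$. Let
$\pcal_d$ be the span of the functions on $[q]^k$ that depend on at most $d$
coordinates. Then $\dim\pcal_d\le(qk)^d$. For $\phi\in\pcal_d$ let
$\mathrm{ev}(\phi)=(\phi(y_a))_{a\in[n]}$.

\begin{lemma}[No Accidental Relations]\label{lem:inj}
If $(qk)^d\le c_0^dn/2$, then $\mathrm{ev}$ is injective on $\pcal_d$ with
probability at least $1-\exp(-c_0^dn/8)$.
\end{lemma}
\begin{proof}
Expand a nonzero $\phi\in\pcal_d$ in products of the indicators
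$\ind\{y^i=c\}$, $c\neq q$, over distinct coordinates $i$. Let $S$ be a maximal
set of coordinates that occurs. However the other coordinates are fixed,
$\phi$ remains a nonzero function of those in $S$. So
$\prob[\phi(y_a)\ne0]\ge c_0^d$. Now reveal the $y_a$ one at a time. As long as
the space of functions vanishing at the revealed points is nonzero, its
dimension drops with probability at least $c_0^d$. A Chernoff bound finishes
the proof.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:decode}}
Call the $qk$ sets $\{a:x^i_a=c\}$ the \emph{classes}, and let $Z$ be the
matrix whose columns are their indicator vectors. The Hamming distance between
$a$ and $b$ is $k-(ZZ^\top)_{ab}$. So the distances determine the column space
of $ZZ^\top$, which is $V=\mathrm{ev}(\pcal_1)$. By Lemma~\ref{lem:inj} we may
assume that $\mathrm{ev}$ is injective on $\pcal_1$. In particular all classes
are nonempty.

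\emph{Part (a).} We claim that every $0/1$ vector in $V$ is the indicator of a
union of classes of a single site. For each $R\subseteq[n]$ with $|R|\le qk$
and each $z\in\{0,1\}^R$, choose $\phi_{R,z}\in\pcal_1$ with
$\phi_{R,z}(y_a)=z_a$ on $R$, if there is one, looking only at $(y_a)_{a\in R}$.
Every $0/1$ vector in $V$ equals some $\mathrm{ev}(\phi_{R,z})$: take for $R$ a
set of coordinates that determines the elements of $V$.

Suppose that $\phi_{R,z}$ depends on at least two coordinates. It is a sum of
functions of single coordinates, so it takes at least three values as these two
vary, whatever the others are. Hence each $a\notin R$ independently has
$\phi_{R,z}(y_a)\notin\{0,1\}$ with probability at least $c_0^2$. The claim
therefore fails with probability at most
\[
\sum_{d\le qk}\binom nd2^d(1-c_0^2)^{n-d},
\]
which is exponentially small in $n$ if $k\le cn$ and $c$ is small.

Except with probability $(qk)^2(1-c_0^2)^n$, any two classes of different sites
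intersect. Then no class contains another. So the classes are exactly the
minimal nonzero $0/1$ vectors of $V$, and two of them belong to the same site
if and only if they are disjoint.

\emph{Part (b).} The column space of $(N_{ab}(c,c))_{a,b}$ is spanned by the
classes with state $c$. By injectivity on $\pcal_1$ it contains no class with
another state. This identifies the state of each class.

\emph{Running time.} If $k\le c\sqrt n$, we may assume that $\mathrm{ev}$ is
injective on $\pcal_2$. Let $\bar V$ be $V$ modulo the constant vectors. Then
$\bar V=\bigoplus_i\bar V_i$, where $\bar V_i$ consists of the functions of
site $i$. Entrywise multiplication induces a linear map from the symmetric
tensors in $\bar V\otimes\bar V$ to $\R^n/V$. Let $\mathcal K$ be its kernel,
viewed as a space of symmetric matrices. By injectivity, in a basis adapted to
the $\bar V_i$, the space $\mathcal K$ consists of all block-diagonal symmetric
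matrices. Put
\[
\mathcal A=\{A\in\mathrm{End}(\bar V):\ AB=BA^\top\text{ for all }B\in\mathcal K\}.
\]
This does not depend on the basis, and is found by solving rational linear
systems. Taking $B$ to be the identity on one block shows that each
$A\in\mathcal A$ is block-diagonal and symmetric in the adapted basis. Its
blocks then commute with all symmetric matrices. So $\mathcal A$ consists of
the maps that are scalar on each $\bar V_i$. The elements of a rational basis of
$\mathcal A$ have rational eigenvalues, and their common eigenspaces are the
$\bar V_i$. These can be computed in polynomial time. Finally, $a$ and $b$ are
in the same class of site $i$ if and only if every element of $\bar V_i$ has
equal entries at $a$ and $b$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:potts}}
Theorem~1 of~\cite{MRS11} states that, under the same hypotheses, a
polynomial-time algorithm reconstructs the phylogeny with probability $1-o(1)$
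from an alignment of length $O(\log n)$. Decode the partitions, put them in
random order, and assign the $q$ states to the classes of each partition by an
independent uniform bijection. By symmetry, the law of the result is within
$e^{-cn}$ of the law of the alignment in total variation. Run their algorithm
on it.
\end{proofof}

\subsection{Reconstruction Algorithms}

From now on $g>\ln\sqrt2$, and $c_0$ is the smallest entry of $M$. We first
record a tail bound, in a slightly more general model that is needed in
Section~\ref{sec:lower}. Bounds of this kind in the KS phase are due to Peres
and Roch~\cite{PR11}.

\begin{definition}[Model with a Free Top]\label{def:free}
Fix $r\ge2$ and a leaf-labeled forest of $2^r$ complete binary trees of height
$h-r\ge1$, with all edge lengths equal to $g$. Let $\nu$ be a law for the states
of the $2^r$ roots whose one-dimensional marginals all equal $\pi$. Under
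$\prob_\nu$, the root states are drawn from $\nu$ and then $M$ is applied along
each edge.
\end{definition}
A phylogeny in $\HH_n(g,f)$ gives a model of this form, in which $\min\nu$ is
bounded below in terms of $Q$, $g$ and $r$.

\begin{lemma}[Sub-Gaussian Leaves]\label{lem:subg}
If $\phi_a:[q]\to\R$, $a\in[n]$, have $\pi$-mean zero, then
\[
\E_\nu\exp\Big(\sum_a\phi_a(x_a)\Big)\le
\exp\Big(C\sum_a\|\phi_a\|_{L^2(\pi)}^2\Big),\qquad C=C(Q,g,r).
\]
\end{lemma}
\begin{proof}
For $v\in L_t$ let $\Phi_v=\sum_{a\le v}M^t\phi_a$, where the sum is over the
leaves below $v$. By Cauchy-Schwarz,
$\|\Phi_v\|_\infty^2\le C\omega^{2t}\sum_{a\le v}\|\phi_a\|^2_{L^2(\pi)}$.
Reveal the states of the $2^r$ roots, and then the other states one at a time,
parents first. The Doob martingale of $\sum_a\phi_a(x_a)$ starts at $0$. Its
first increment is $\sum_{v\in L_{h-r}}\Phi_v(\sigma_v)$, and the increment at
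any later vertex $v$ is at most $2\|\Phi_v\|_\infty$ in absolute value. Since
$\sum_t\omega^{2t}<\infty$, the Azuma-Hoeffding bound gives the claim.
\end{proof}

Both algorithms below follow the level-by-level scheme
of~\cite{Mos04,MRS11}. For $t=0,\dots,h-2$, given the subtrees rooted in $L_t$,
compute a score for each pair of them, and join each subtree to the one with
which it scores highest. The output is correct provided that, at every level
of the \emph{true} tree, sibling pairs score higher than all other pairs.

\begin{lemma}[Reconstruction from the Alignment]\label{lem:align}
If ancestral reconstruction is solvable at $(Q,g)$, then phylogenies in
$\HH_n(g,f)$ can be reconstructed with probability $1-o(1)$ from
$k\ge Cf^{-2}\log n$ sites, given in any order.
\end{lemma}
\begin{proof}
For $u\in L_t$, let $R_u(c)$ be the posterior probability of $\sigma_u=c$ given
the leaves below $u$, minus $\pi_c$. Score the pair $u,v$ by the average over
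sites of $\sum_cR_u(c)R_v(c)$. Let $\phi_c(b)=\E[R_u(c)\,|\,\sigma_u=b]$, which
depends on $u$ only through $t$. The mean score is $\Gamma_t(\tau(u,v))$, where
\[
\Gamma_t(\tau)=\sum_c\langle\phi_c,e^{\tau Q}\phi_c\rangle_\pi .
\]
The $\phi_c$ have mean zero, and
$\|\phi_c\|_{L^2(\pi)}\ge\langle\phi_c,\ind_c\rangle_\pi=\var(R_u(c))$. By
solvability and the spectral theorem, $\Gamma_t$ is decreasing and $-\Gamma_t'$
is bounded below on $[2g,4g]$, uniformly in $t$. Siblings are at distance $2g$
and other pairs are at distance at least $2g+2f$. Hoeffding's inequality and a
union bound over $O(n^2)$ pairs finish the proof.
\end{proof}

The next lemma uses Roch's averaging of distances~\cite{Roc10}.

\begin{lemma}[Reconstruction from Long Sequences]\label{lem:long}
If $k/n^\gamma\to\infty$, a distance-based method reconstructs phylogenies in
$\HH_n(g)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
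Let $Q\phi=-\phi$ with $\|\phi\|_{L^2(\pi)}=1$. For $u\in L_t$ put
$S_u=(2\lambda)^{-t}\sum_{a\le u}\phi(x_a)$. Score $u,v$ by the average of
$S_uS_v$ over sites. This is a linear function of the pair counts, with mean
$e^{-\tau(u,v)}$. By Lemma~\ref{lem:subg}, $S_uS_v$ has sub-exponential norm
$O(\omega^{-2t})$. By Bernstein's inequality, the probability that some score
is off by more than $(\lambda^2-\lambda^4)/3$ is at most
\[
\sum_{t\le h}2\cdot4^{h-t}\exp(-ck\omega^{4t})
=\sum_{t\le h}2\cdot 4^{h-t}\exp\big(-c\,kn^{-\gamma}\,2^{\gamma(h-t)}\big)=o(1).
\]
\end{proof}

The first regime of Theorem~\ref{thm:phase} follows from
Theorem~\ref{thm:decode} and Lemma~\ref{lem:align}, and the third from
Lemma~\ref{lem:long}. Lemma~\ref{lem:align} also gives the statements about
alignments in Theorems~\ref{thm:phase} and~\ref{thm:sep}.

\section{General Lower Bound}\label{sec:lower}

All the remaining claims follow from one estimate.

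\begin{theorem}[Pair Counts Hide the Top of the Tree]\label{thm:tv}
Fix $Q$, $g>\ln\sqrt2$, $r\ge2$ and $0<\delta<1$. Let $\nu_0,\nu_1$ be as in
Definition~\ref{def:free}, with all atoms at least $\delta$. If
$n^{1+\delta}\le k\le n^{1/\delta}$ and $n$ is large, then the total variation
distance between the laws of the pair counts under $\prob_{\nu_0}$ and
$\prob_{\nu_1}$ is at most
\[
C\,\|\nu_1-\nu_0\|_1\sqrt{k/n^\gamma},\qquad C=C(Q,g,r,\delta).
\]
\end{theorem}

\begin{proofof}{Theorems~\ref{thm:lower} and~\ref{thm:sep}}
For Theorem~\ref{thm:lower}, fix $r$ and reveal the $2^r$ subtrees rooted at
depth $r$. Their arrangement is uniform among $K_r$ distinct topologies, where
$K_r\to\infty$ as $r\to\infty$. By Theorem~\ref{thm:tv}, with $\delta$ decreased
if necessary, the $K_r$ laws of the pair counts are within $o(1)$ of each other.
So the success probability is at most $1/K_r+o(1)$, and $r$ is arbitrary. This
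also completes the proof of Theorem~\ref{thm:phase}.

For Theorem~\ref{thm:sep}, take $r=2$. There are three arrangements. Their laws
$\nu$ are bounded below and differ by $O(f)$, since they coincide at $f=0$. For
$k\ge n^{1+\delta}$ apply Theorem~\ref{thm:tv}. For smaller $k$, even the laws
of the alignments are within $O(f\sqrt k)=o(1)$ of each other, because the
squared Hellinger distance per site is $O(f^2)$.
\end{proofof}

In the rest of the paper $n$ is large and $\nu$ has all atoms at least $\delta$.
We put $\beta=\delta/2$. Constants may depend on $Q,g,r,\delta$ and on integers
that are declared fixed, but not on $n$, $k$ or $\nu$.

\paragraph{Discrete derivatives.}
Consider functions of the states on $L_t$. Let $\av_v$ be the operator that
averages the state at $v$ under $\pi$, and let $\df_v=I-\av_v$. For
$U\subseteq L_t$ let $\av_U$ and $\df_U$ be the products of these operators over
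$v\in U$, and put
\[
\|\phi\|_U=\big(\av_U[(\df_U\phi)^2]\big)^{1/2}.
\]
This is a function of the states outside $U$. With those states fixed, it is the
distance in $L^2(\pi^U)$ from $\phi$ to the span of the functions that omit some
coordinate of $U$. Given $\psi:[q]^n\to\R$, let $\psi_t$ be the conditional
expectation of $\psi(x)$ given the states on $L_t$, and define
\[
A_j(t)=\Big(\E_\nu\sum_{U\subseteq L_t,\ |U|=j}\|\psi_t\|_U^2\Big)^{1/2},
\qquad j\ge1,\quad 0\le t\le h-r .
\]
Theorem~\ref{thm:tv} is a consequence of the next two propositions, in which
$\eps=n^{-\beta/4}$.

\begin{proposition}[Smooth Dependence on One Site]\label{prop:smooth}
Let $k\ge n^{1+2\beta}$, let $F$ be a function of the pair counts with
$|F|\le1$, and let $\psi(x)=\E_\nu[F\,|\,x^1=x]$. Then $A_j(0)\le C\eps^j$ for
every fixed $j$, uniformly in $F$.
\end{proposition}

\begin{proposition}[Smooth Functions Obey the KS Bound]\label{prop:contract}
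Suppose that $A_j(0)\le C\eps^j$ for every fixed $j$. Then, for every fixed
$J\ge3$,
\[
A_2(h-r)\le C\big(\omega^{2h}\sqrt{\var_\nu\psi}+\eps^J\big).
\]
\end{proposition}

\begin{proofof}{Theorem~\ref{thm:tv}}
Let $F$ be a function of the pair counts with $|F|\le1$, and let
$\nu=\nu_z=(1-z)\nu_0+z\nu_1$. Define $\psi$ as in
Proposition~\ref{prop:smooth}. Since $F$ is symmetric in the sites,
\[
\frac{d}{dz}\E_{\nu_z}F=k\sum_\sigma(\nu_1-\nu_0)(\sigma)\,\psi_{h-r}(\sigma).
\]
Write $\psi_{h-r}=\sum_U\df_U\av_{U^c}\psi_{h-r}$. The terms with $|U|\le1$
contribute nothing, because $\nu_0$ and $\nu_1$ have the same marginals. Every
other term has supremum norm at most $CA_2(h-r)$, because the state space has
bounded size and $\nu$ is bounded below.

The $k$ variables $\psi(x^i)-\E F$ are the projections of $F$ on mutually
orthogonal subspaces, so $\var\,\psi\le1/k$. Fix $J$ so large that
$\eps^J\le\omega^{2h}/\sqrt k$. The two propositions give
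$A_2(h-r)\le C\omega^{2h}/\sqrt k$. By~\eqref{eq:params}, the derivative is at
most $C\|\nu_1-\nu_0\|_1\sqrt{k/n^\gamma}$ in absolute value. Integrate over
$z\in[0,1]$.
\end{proofof}

\subsection{Derivatives along the Tree}

Derivatives of order $j$ contract by $\omega^j$ at each level, up to terms of
higher order. To close this hierarchy we also need a crude bound that involves
a single order.

\begin{lemma}[One Level]\label{lem:level}
There is $C_*>1$, depending only on $Q$ and $g$, such that for every fixed $j$
and all $t<h-r$,
\begin{align}
A_j(t+1)&\le C_*^{\,j}A_j(t),\label{eq:crude}\\
A_j(t+1)&\le\omega^jA_j(t)+C\sum_{i=j+1}^{2j}A_i(t).\label{eq:fine}
\end{align}
\end{lemma}
\begin{proof}
Fix the states $\sigma$ on $L_{t+1}$ and a set $U\subseteq L_{t+1}$ of size $j$.
Let $U'$ be the set of its $2j$ children. Average $\psi_t$ over the coordinates
outside $U'$, using their conditional law given $\sigma$. This gives a function
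$\phi$ on $[q]^{U'}$ that does not depend on $\sigma_U$. Write
$\phi=\sum_{S\subseteq U'}\phi_S$ with
$\phi_S=\df_S\av_{U'\setminus S}\phi$. Unsubscripted norms in this proof are in
$L^2(\pi^{U'})$.

As a function of the states on $U$, $\psi_{t+1}$ equals
$\sum_SM^{\otimes S}\phi_S$, evaluated with each child given the state of its
parent. The operator $\df_U$ kills a term unless $S$ contains a child of every
vertex of $U$. There are $3^j$ such sets $S$, and from now on we consider only
these. Exactly $2^j$ of them have size $j$. Since $M$ has norm $\lambda$ on
mean-zero functions, and $\|\phi_S\|_\infty\le\pi_{\min}^{-j}\|\phi_S\|$,
\begin{equation}\label{eq:l1}
\|\psi_{t+1}\|_U\le\lambda^j\sum_{|S|=j}\|\phi_S\|
+\pi_{\min}^{-j}\sum_{|S|>j}\|\phi_S\| .
\end{equation}
Put $n_S^2=\E[\|\psi_t\|_S^2\,|\,\sigma]$. Given $\sigma$, the states on $L_t$
are independent, with laws bounded below by $c_0\pi$. By Jensen's inequality,
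for $S_0\subseteq S$ with $|S_0|\ge j$,
\begin{equation}\label{eq:l2}
\|\phi_S\|\le\|\df_{S_0}\phi\|\le c_0^{-j/2}n_{S_0}.
\end{equation}
Apply this in~\eqref{eq:l1} with $S_0$ consisting of one child of each vertex of
$U$. Square, sum over $U$ and average over $\sigma$. Since $S_0$ determines $U$,
we get~\eqref{eq:crude} with $C_*=3/(\pi_{\min}\sqrt{c_0})$.

Now let $|S|=j$. Average the identity $\df_S\phi=\sum_{S'\supseteq S}\phi_{S'}$
over the coordinates in $U'\setminus S$, using their conditional law given
$\sigma$. The left side then has norm at most $n_S$, and the term $\phi_S$ is
unchanged. Using~\eqref{eq:l2} for the other terms,
\[
\|\phi_S\|\le n_S+C\sum_{S'\supsetneq S}n_{S'} .
\]
Substituting in~\eqref{eq:l1} and using Cauchy-Schwarz,
\[
\|\psi_{t+1}\|_U\le\lambda^j2^{j/2}\Big(\sum_{|S|=j}n_S^2\Big)^{1/2}
+C\Big(\sum_{|S|>j}n_S^2\Big)^{1/2}.
\]
Minkowski's inequality over $U$ and $\sigma$ gives~\eqref{eq:fine}.
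\end{proof}

\begin{proofof}{Proposition~\ref{prop:contract}}
\emph{Step 1: the hypothesis persists at all heights.}
Let $T=\lfloor\ln(1/\eps)/(2\ln C_*)\rfloor$, which is of order $\log n$. Fix
$J'$, and suppose that $A_j(t_0)\le C\eps^j$ for all $j\le4J'$. Let
$t_0\le t\le t_0+T$. By~\eqref{eq:crude},
\[
A_j(t)\le C\eps^{j/2}\le C\eps^{J'}\qquad\text{for }2J'\le j\le4J'.
\]
Since $\omega<1$, inequality~\eqref{eq:fine} and downward induction on $j$ give
$A_j(t)\le C\eps^{\min(j,J')}$ for all $j<2J'$, throughout the same range of $t$.
So the bound $A_j\le C\eps^j$ survives $T$ levels for $j\le J'$. The forest is
covered by a bounded number of such stretches, and each one divides the range
of $j$ by four. Starting from a large enough range, we obtain
\begin{equation}\label{eq:all}
A_j(t)\le C\eps^j\qquad\text{for every fixed $j$ and all $t\le h-r$.}
\end{equation}

\emph{Step 2: low orders at the leaves.}
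Given the non-leaf states, the leaves have a product law. Let
$\psi=\sum_S\psi^S$ be the orthogonal (Hoeffding) decomposition under this law,
and let $w_S$ be the conditional second moment of $\psi^S$. On a set $U$ of
bounded size this law is within constant factors of $\pi^U$. By the description
of $\|\cdot\|_U$ as a distance, the conditional mean of $\|\psi\|_U^2$ is within
constant factors of $\sum_{S\supseteq U}w_S$. Hence $A_j(0)^2$ is within
constant factors of $\E\sum_S\binom{|S|}jw_S$. For $j<J$ we have
$\binom sj\le C(1+\binom sJ)$, and $\E\sum_{S\neq\emptyset}w_S\le\var\,\psi$.
Therefore
\[
A_j(0)\le C\big(\sqrt{\var\,\psi}+\eps^J\big),\qquad 1\le j<J.
\]

\emph{Step 3: contraction.}
By~\eqref{eq:all}, $A_j(t)\le C\eps^J$ for $J\le j\le2J$. From~\eqref{eq:fine},
Step~2 and downward induction on $j$,
\[
A_j(t)\le C\big(\omega^{jt}\sqrt{\var\,\psi}+\eps^J\big),\qquad 1\le j<J .
\]
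Take $j=2$ and $t=h-r$.
\end{proofof}

\subsection{Smoothness of the Pair Counts}

It remains to prove Proposition~\ref{prop:smooth}.

\paragraph{Coordinates.}
For $\alpha=(a,c)\in[n]\times[q-1]$ let $X_\alpha(x)=\ind\{x_a=c\}-\pi_c$. Let
$\ecal$ consist of the indices $\alpha$ and of the unordered pairs
$\alpha\alpha'$ of indices at distinct leaves. Define $Y(x)\in\R^\ecal$ by
$Y_\alpha=X_\alpha$ and $Y_{\alpha\alpha'}=X_\alpha X_{\alpha'}$. The pair counts
and $\sum_iY(x^i)$ determine each other. We write $e_\alpha,e_{\alpha\alpha'}$ for
the standard basis and $|\cdot|$ for Euclidean norms.

Let $x^{a\to c}$ be $x$ with the state at $a$ replaced by $c$. For
$\alpha=(a,c)$ put
\[
\Delta_\alpha(x)=Y(x^{a\to c})-Y(x^{a\to q})
=e_\alpha+\sum_{\alpha'}X_{\alpha'}(x)\,e_{\alpha\alpha'} .
\]
Here and below, $\alpha'$ ranges over the indices at leaves other than $a$. The
vector $\Delta_\alpha(x)$ does not depend on $x_a$. Let $\Lambda$ be the lattice
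generated by all the $e_{\alpha\alpha'}$ and $\Delta_\alpha(x)$. The values of $Y$
lie in one coset of $\Lambda$.

\paragraph{Shifts.}
We multiply finitely supported signed measures on $\R^\ecal$ by convolution, and
write $\|\xi\|$ for the total mass of $|\xi|$. Let $[\Delta]$ be the unit mass at
$\Delta$, and let $\nabla_\Delta=[\Delta]-[0]$. Let $\mu$ be the law of $Y(x)$
under $\prob_\nu$. Put
\[
m=\lceil n^{1+\beta}\rceil,\qquad p=\mu^m,\qquad
\|\xi\|_{(s)}=\|\xi p^s\|,\qquad\kappa=n^{-\beta/3}.
\]
Thus $\|\xi\|_{(s)}$ is what remains of $\xi$ after $s$ batches of $m$ sites are
added. It is nonincreasing in $s$ and invariant under shifts, and
$\|\xi\xi'\|_{(s+s')}\le\|\xi\|_{(s)}\|\xi'\|_{(s')}$. Since $k/m\to\infty$, we can
afford any fixed number of batches. Call $\Delta$ \emph{small} if
$\|\nabla_\Delta\|_{(1)}\le\kappa$.

Our aim is to show that shifts in different directions add in $\ell^2$, as they
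would for a Gaussian vector of variance $m$. Lemma~\ref{lem:small} gives a weak
bound for individual shifts. Lemmas~\ref{lem:dom} and~\ref{lem:lin} make
$\nabla_\Delta$ approximately linear in $\Delta$. Lemma~\ref{lem:sharp} then
improves the bound by iteration. The first step uses entropy increments, as in
the theory of random walks on groups~\cite{KV83,BDKY15}.

\begin{lemma}[Typical Shifts Are Small]\label{lem:small}
The vectors $\pm e_{\alpha\alpha'}$ are small. Moreover, there are configurations
$x^{(\alpha)}$ and a set of \emph{good} configurations, of probability
$1-O(n^{-A})$ for every fixed $A$, such that for each $\alpha$:
\begin{itemize}
\item the vector $\Delta_\alpha^*=\Delta_\alpha(x^{(\alpha)})$ is small;
\item for good $x$, all partial sums, in a fixed order, of
\[
\Delta_\alpha(x)-\Delta^*_\alpha=
\sum_{\alpha'}\big(X_{\alpha'}(x)-X_{\alpha'}(x^{(\alpha)})\big)e_{\alpha\alpha'}
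\]
are small. (The coefficients in this sum lie in $\{0,\pm1\}$.)
\end{itemize}
\end{lemma}
\begin{proof}
Let $d(\Delta)$ be the $\ell^2$ distance between $\sqrt p$ and its shift by
$\Delta$. Then $\|\nabla_\Delta\|_{(1)}\le2d(\Delta)$. Fix $\alpha=(a,c)$.

We may generate $x_a$ as follows. With probability $2c_0$, independently of the
other states, the site is \emph{active}, and a fair coin decides between $c$ and
$q$. Otherwise $x_a$ is drawn from the residual law. Let $Z^i$ record everything
about site $i$ except its coin. Put $G_j=\sum_{i\le j}Y(x^i)$, and let $H_j$ be
the conditional entropy of $G_j$ given $Z^1,\dots,Z^j$. Given these variables,
$G_m$ is determined by at most $qn$ counts, so $H_m\le qn\ln(m+1)$.

The increment $H_{j+1}-H_j$ is the conditional mutual information between the
coin of site $j+1$ and $G_{j+1}$. If that site is active, this is the
Jensen-Shannon divergence $\mathrm{JS}$ between the conditional law of $G_j$ and
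its shift by $\Delta_\alpha(x^{j+1})$. By convexity and data processing, for $j<m$,
\[H_{j+1}-H_j\ge2c_0\,\E\,\mathrm{JS}\big(p,[\Delta_\alpha(x)]p\big)
\ge\tfrac{c_0}2\,\E\,d(\Delta_\alpha(x))^2 .
\]
The last step uses
$\mathrm{JS}(P,P')\ge\frac14\sum(P-P')^2/(P+P')\ge\frac14\sum(\sqrt P-\sqrt{P'})^2$.
Summing over $j$,
\begin{equation}\label{eq:ent}
\E\,d(\Delta_\alpha(x))^2\le Cn^{-\beta}\log n .
\end{equation}

By Plancherel's theorem there is a probability measure $\mathfrak m$ on the
characters $\chi$ of $\Lambda$ such that
$d(\Delta)^2=\int|\chi(\Delta)-1|^2\,d\mathfrak m$ for $\Delta\in\Lambda$. Let
$\theta_{\alpha'}$ be the principal argument of $\chi(e_{\alpha\alpha'})$, and put
$\theta_{(b,q)}=0$. Up to a constant phase, $\chi(\Delta_\alpha(x))$ equals
$\prod_{b\ne a}\exp(\mathrm i\theta_{(b,x_b)})$. Given the non-leaf states, the
$x_b$ are independent and take each value with probability at least $c_0$. Hence
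$|\E\chi(\Delta_\alpha(x))|\le\exp(-|\theta|^2/C)$, and~\eqref{eq:ent} yields
\begin{equation}\label{eq:spec}
\int\min(1,|\theta|^2)\,d\mathfrak m\le Cn^{-\beta}\log n .
\end{equation}
This shows that the $\pm e_{\alpha\alpha'}$ are small.

Let $x'$ be an independent copy of $x$, and let
$D=\sum_{\alpha'}D_{\alpha'}e_{\alpha\alpha'}$ be one of the partial sums of
$\Delta_\alpha(x)-\Delta_\alpha(x')$. Then
$|\chi(D)-1|\le\min(2,|\sum_{\alpha'}\theta_{\alpha'}D_{\alpha'}|)$. By
Lemma~\ref{lem:subg}, $|\chi(D)-1|^2$ has $L^l$ norm at most
$C\min(1,|\theta|^2)$ for every fixed $l$. By Minkowski's inequality
and~\eqref{eq:spec}, $d(D)^2$ has $L^l$ norm at most $Cn^{-\beta}\log n$. So the
probability $\epsilon_n$ that some partial sum is not small is $O(n^{-A})$ for
every fixed $A$.

By~\eqref{eq:ent} and Markov's inequality, we can choose a value $x^{(\alpha)}$
of $x'$ for which $\Delta_\alpha(x')$ is small and the conditional probability of
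that event is at most $2\epsilon_n$. A union bound over $\alpha$ finishes the
proof.
\end{proof}

A bound in total variation becomes a pointwise bound after a few more batches.
What matters is that the dominating measure is the same for all $\Delta$.

\begin{lemma}[Domination]\label{lem:dom}
Fix $K\ge1$. If $\|\nabla_\Delta\|_{(1)}\le C\kappa$, then
$\nabla_\Delta p^{2K}=\xi+\xi'$, where $|\xi|\le2\kappa^{1/4}p^{2K}$ pointwise and
$\|\xi'\|\le C'\kappa^K$.
\end{lemma}
\begin{proof}
We may assume $\Delta\neq0$. Let $R=\lfloor\kappa^{-1/2}\rfloor$, and let $\rho$ be
the probability measure on $\{j\Delta:|j|\le R\}$ with weights proportional to
$\exp(-\kappa^{1/4}|j|)$. Put $p_-(z)=\min_{|j|\le R}p(z+j\Delta)$. Then
$\rho p_-\le p$ pointwise. By telescoping, $p_-$ has mass at least
$1-2R\|\nabla_\Delta p\|$. So $p=\rho p_-+p'$, where $p'\ge0$ has mass
$O(\kappa^{1/2})$. Expanding the power gives
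\[
p^{2K}=\rho\tilde p+(p')^{2K}\qquad\text{for some }\tilde p\ge0 .
\]
The last term has mass $O(\kappa^K)$. Finally,
$|\nabla_\Delta\rho|\le2\kappa^{1/4}\rho$ except at two endpoints, whose total
mass is at most $2\exp(-\kappa^{1/4}R)=O(\kappa^K)$.
\end{proof}

Call a vector \emph{admissible} if it is a signed sum of at most four vectors of
the form $e_{\alpha\alpha'}$, or $\Delta_\alpha(x)$ with $x$ good.

\begin{lemma}[Linearization]\label{lem:lin}
There are a fixed integer $s_0$ and a linear map $\lcal$ from $\R^\ecal$ to
signed measures with the following properties. Put
$\eta_s=\sup_{|v|\le1}\|\lcal(v)\|_{(s)}$. Then $\eta_0\le Cn^2$. For every
$s\ge0$, every finite family of admissible vectors $\Delta_i$ and all reals $y_i$,
\[
\Big\|\sum_iy_i\nabla_{\Delta_i}-\lcal\Big(\sum_iy_i\Delta_i\Big)\Big\|_{(s+s_0)}
\le C\kappa^{1/4}\eta_s\max_{|w_i|\le1}\Big|\sum_iw_iy_i\Delta_i\Big|
+\frac C{nm}\sum_i|y_i| .
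\]
\end{lemma}
\begin{proof}
Fix $K\ge2$ with $n^3\kappa^K\le1/(nm)$. Let $\ell(z)$ be the Taylor polynomial of
$\ln(1+z)$ of degree $K-1$. The vectors $e_{\alpha\alpha'}$ and $\Delta_\alpha^*$
form a basis of $\R^\ecal$. Define $\lcal(\Delta)=\ell(\nabla_\Delta)$ on this
basis and extend linearly. The coordinates of $v$ in the basis have $\ell^1$ norm
at most $Cn^2|v|$, so $\eta_0\le Cn^2$.

We have $\nabla_{\Delta+\Delta'}=\nabla_\Delta+\nabla_{\Delta'}+\nabla_\Delta\nabla_{\Delta'}$,
and every monomial of $\ell(z+z'+zz')-\ell(z)-\ell(z')$ has degree at least $K$.
So, if $\|\nabla_\Delta\|_{(1)}$ and $\|\nabla_{\Delta'}\|_{(1)}$ are $O(\kappa)$,
then
\[
\|\ell(\nabla_{\Delta+\Delta'})-\ell(\nabla_\Delta)-\ell(\nabla_{\Delta'})\|_{(K)}
\le C\kappa^K .
\]
The case $\Delta'=-\Delta$ takes care of signs. Apply the bound along the partial
sums of Lemma~\ref{lem:small}, then add $\Delta_\alpha^*$, and then form signed
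sums of at most four terms. This shows that every admissible $\Delta$ satisfies
\[
\|\nabla_\Delta\|_{(1)}\le8\kappa,\qquad
\|\ell(\nabla_\Delta)-\lcal(\Delta)\|_{(K)}\le Cn\kappa^K .
\]
Choose a polynomial $B$ of degree at most $K$, with $B(0)=0$, such that
$z-\ell(z)(1+B(z))$ is divisible by $z^K$. Then
\begin{equation}\label{eq:lin}
\|\nabla_\Delta-\lcal(\Delta)-\lcal(\Delta)B(\nabla_\Delta)\|_{(K)}\le Cn\kappa^K .
\end{equation}

Let $s_0=2K^2$. Apply Lemma~\ref{lem:dom} to each factor of each monomial of $B$.
Up to an error of mass $C\kappa^K$, the measure $B(\nabla_{\Delta_i})p^{s_0}$ has
a density $b_i$ with respect to $p^{s_0}$, with $|b_i|\le C\kappa^{1/4}$. Also
$\|\lcal(\Delta_i)\|\le\eta_0|\Delta_i|\le Cn^3$. So, up to an error of mass
$Cn^3\kappa^K\sum_i|y_i|$,
\[
\sum_iy_i\lcal(\Delta_i)B(\nabla_{\Delta_i})p^{s_0}
=\sum_zp^{s_0}(z)\,[z]\,\lcal\Big(\sum_ib_i(z)y_i\Delta_i\Big).
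\]
Take the norm $\|\cdot\|_{(s)}$ of the right side term by term, and combine
with~\eqref{eq:lin}.
\end{proof}

\begin{lemma}[Gaussian Scale]\label{lem:sharp}
There is a fixed $s$ such that $\eta_s\le C/\sqrt m$.
\end{lemma}
\begin{proof}
Let $|v|\le1$. We approximate the shift in direction $v$ by a weighted average of
one-leaf changes in a fresh batch, and then sum by parts.

For a leaf $a$ with parent $\bar a$, and $\alpha=(a,c)$, put
\[
\zeta_{a,c}=\frac{\ind\{x_a=c\}}{M(\sigma_{\bar a},c)},\qquad
\bar\zeta_\alpha=\zeta_{a,c}-\zeta_{a,q},\qquad
z_\alpha=v_\alpha+\frac12\sum_{\alpha'}v_{\alpha\alpha'}\bar\zeta_{\alpha'},\qquad
y_\alpha=z_\alpha\zeta_{a,q},
\]
where the first formula is also used for $c=q$. Conditionally on all states other
than $x_a$, the mean of $\zeta_{a,c}\,\phi(x_a)$ is $\phi(c)$, for any $\phi$.
Neither $z_\alpha$ nor $\Delta_\alpha$ depends on $x_a$. We draw three
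consequences.

First, the $\bar\zeta_\alpha$ and the $X_\alpha$ have mean zero, and
$\E[\bar\zeta_{\alpha_1}X_{\alpha_2}]=\ind\{\alpha_1=\alpha_2\}$. Hence
\begin{equation}\label{eq:mean}
\E\sum_\alpha y_\alpha\Delta_\alpha=\E\sum_\alpha z_\alpha\Delta_\alpha=v .
\end{equation}
Second, products of the $\bar\zeta$'s over different sets of leaves are
orthogonal. So the variable $\Xi=\sum_\alpha z_\alpha\bar\zeta_\alpha$ satisfies
\begin{equation}\label{eq:second}
\E\,\Xi=0,\qquad\E\,\Xi^2\le C,\qquad\text{and also}\qquad
\E\sum_\alpha y_\alpha^2\le C .
\end{equation}
Third, as signed measures,
\begin{equation}\label{eq:parts}
\E\big[z_\alpha\bar\zeta_\alpha\,[Y(x)]\big]
=\E\big[z_\alpha\nabla_{\Delta_\alpha}[Y(x^{a\to q})]\big]
=\E\big[y_\alpha\nabla_{\Delta_\alpha}[Y(x)]\big].
\end{equation}

Take $m$ independent sites, indicated by superscripts, and put
\[
G=\sum_{i\le m}Y(x^i),\qquad
\hat v=\frac1m\sum_{i,\alpha}y^i_\alpha\Delta^i_\alpha,\qquad
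\hat\xi=\frac1m\sum_{i,\alpha}y^i_\alpha\nabla_{\Delta^i_\alpha}.
\]
By~\eqref{eq:parts}, $\E[\hat\xi\,[G]]=\E[(m^{-1}\sum_i\Xi^i)\,[G]]$.
By~\eqref{eq:second}, this measure has norm at most $C/\sqrt m$. Since
$\lcal(v)p=\E[\lcal(v)[G]]$, we obtain
\begin{equation}\label{eq:boot}
\|\lcal(v)\|_{(s+s_0+1)}\le\frac C{\sqrt m}+\eta_s\,\E|v-\hat v|
+\E\|\lcal(\hat v)-\hat\xi\|_{(s+s_0)} .
\end{equation}

Each coordinate of $\R^\ecal$ involves at most two indices $\alpha$, and
$|\Delta_\alpha|^2\le Cn$. So~\eqref{eq:mean} and~\eqref{eq:second} give
$\E|v-\hat v|^2\le Cn/m$. For the same reason, if $W$ is the matrix with rows
$(1,X(x^i))$, $i\le m$, then for all $|w^i_\alpha|\le1$,
\[
\Big|\frac1m\sum_{i,\alpha}w^i_\alpha y^i_\alpha\Delta^i_\alpha\Big|
\le\frac{\sqrt2}m\,\|W\|_{\mathrm{op}}
\Big(\sum_{i,\alpha}(y^i_\alpha)^2\Big)^{1/2}.
\]
Apart from its constant column, $W$ has independent centered rows, whose
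one-dimensional marginals are uniformly sub-Gaussian by Lemma~\ref{lem:subg}.
The usual net argument~\cite[Section~4.4]{Ver18} gives
$\E\|W\|_{\mathrm{op}}^2\le C(m+qn)\le Cm$. By Cauchy-Schwarz, the right side of
the last display has bounded expectation.

If all $m$ sites are good, we bound the last term of~\eqref{eq:boot} by
Lemma~\ref{lem:lin}, noting that $\sum_\alpha|y_\alpha|\le Cn$. Otherwise that term
is still at most polynomial in $n$, and this case has probability $O(n^{-A})$ for
every fixed $A$. Since $\sqrt{n/m}\le\kappa^{1/4}$, we conclude that
\[
\eta_{s+s_0+1}\le\frac C{\sqrt m}+C\kappa^{1/4}\eta_s .
\]
As $\eta_0\le Cn^2$ and $\kappa^{1/4}=n^{-\beta/12}$, a bounded number of
iterations proves the lemma.
\end{proof}

Bounds of this type pass to products. This is the standard Gaussian averaging
argument behind the little Grothendieck inequality.

\begin{lemma}[Products]\label{lem:prod}
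Suppose that $\|\sum_iy_i\xi_i\|_{(s)}\le\eta|y|$ and
$\|\sum_jy_j\xi'_j\|_{(s')}\le\eta'|y|$ for all real vectors $y$. Then, for all
real arrays $y$,
\[
\Big\|\sum_{i,j}y_{ij}\xi_i\xi'_j\Big\|_{(s+s')}
\le2\eta\eta'\Big(\sum_{i,j}y_{ij}^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\phi_j=\xi'_jp^{s'}$, and let $\mathsf g_i$ be independent standard
Gaussians. Expanding the convolution over the points $z$ that carry the $\phi_j$,
we bound the left side by
\[
\eta\sum_z\Big(\sum_i\Big(\sum_jy_{ij}\phi_j(z)\Big)^2\Big)^{1/2}
\le2\eta\,\E\Big\|\sum_j\Big(\sum_i\mathsf g_iy_{ij}\Big)\phi_j\Big\| .
\]
Now apply the second hypothesis and Jensen's inequality.
\end{proof}

\begin{proofof}{Proposition~\ref{prop:smooth}}
View $F$ as a function on $\R^\ecal$, so that
$\psi(x)=\langle F,[Y(x)]\mu^{k-1}\rangle$. Fix a good $x$. For distinct leaves
$a,b$ and states $c,c'$ put
\[
D_{a,c}=Y(x^{a\to c})-Y(x),\qquad
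D_{ab,cc'}=Y(x^{a\to c,\,b\to c'})-Y(x)-D_{a,c}-D_{b,c'} .
\]
The first is a signed sum of at most two vectors $\Delta_\alpha(x)$. The second is
a signed sum of at most four vectors $e_{\alpha\alpha'}$ at the leaves $a,b$. List
all these vectors as $(D_i)$. They are admissible, there are $O(n^2)$ of them,
each has norm $O(\sqrt n)$, and each coordinate lies in a bounded number of their
supports. Lemmas~\ref{lem:lin} and~\ref{lem:sharp} give, for some fixed $s$,
\[
\Big\|\sum_iy_i\nabla_{D_i}\Big\|_{(s)}\le C\sqrt{n/m}\;|y| .
\]
Fix $d\ge1$. Since $k-1\ge dsm$, Lemma~\ref{lem:prod} and duality give
\begin{equation}\label{eq:hs}
\sum_{i_1,\dots,i_d}
\big\langle F,[Y(x)]\nabla_{D_{i_1}}\cdots\nabla_{D_{i_d}}\mu^{k-1}\big\rangle^2
\le C(n/m)^d .
\end{equation}

For $U\subseteq[n]$ of size $j$ and $\mathbf c\in[q]^U$, consider the mixed
difference
\[
\partial_{U,\mathbf c}\psi(x)=
\sum_{S\subseteq U}(-1)^{|U\setminus S|}\psi(x^{S\to\mathbf c}).
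\]
As a function of $\mathbf c$, it differs from $\psi(x^{U\to\mathbf c})$ by
functions that each omit a coordinate. Hence
$\|\psi\|_U^2(x)\le\sum_{\mathbf c}(\partial_{U,\mathbf c}\psi(x))^2$.

Every coordinate of $Y$ involves at most two leaves, so
\[
[Y(x^{S\to\mathbf c})]=[Y(x)]\prod_{a\in S}\big(1+\nabla_{D_{a,c_a}}\big)
\prod_{\{a,b\}\subseteq S}\big(1+\nabla_{D_{ab,c_ac_b}}\big).
\]
Expand the products. The alternating sum over $S$ retains exactly the terms whose
singletons and pairs cover $U$. Each such term has at least $j/2$ factors.
Identify $U$ with $[j]$ in increasing order. There are boundedly many covering
patterns, and for a given pattern the list of factors determines $(U,\mathbf c)$.
So~\eqref{eq:hs} gives, for good $x$,
\[
\sum_{|U|=j}\|\psi\|_U^2(x)\le C(n/m)^{j/2}\le C\eps^{2j}.
\]
For the other $x$ this sum is at most $n^j$, and their total probability is
$O(n^{-A})$ for every fixed $A$. Taking expectations gives $A_j(0)\le C\eps^j$.
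\end{proofof}

\end{document}
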